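# Sensitivity envelopes for a quadratic program arising in direct optimal control, with and without active set changes

Claude

*Autonomous unpublished manuscript*

**Abstract** For positive definite node Hessians, the block structured KKT factorization of Kirches, Bock, Schlöder and Sager exists for every linearly independent active set, even if too few controls remain free for sensitivities to decay along the horizon. We ask what the block structure alone implies about these sensitivities. Consider such a quadratic program with $m$ nodes and $d$ states, in the norms induced by its Hessians. Let the gradient of each node vary in a ball, and record the largest resulting displacement of each node. While the active set is fixed, the Euclidean norm of these displacements is at most $2d+1$ times that of the radii, for all dynamics and all $m$. No factor below $2d+\frac12$ is valid. The constant $2d+1$ also bounds, in quadratic mean over the nodes, the summed block norms of the factorization's downdate vectors. If the active set may change and $d\ge2$, the worst-case factor grows with $m$. It is $O(m^{1/2-1/(2d+2)})$, and it is $\Omega(m^{1/2-1/p})$ for $p=d+1$ and for every positive $p<2d-8$.

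**Keywords** Block structured quadratic programming · Sensitivity analysis · Active set changes · Direct methods for optimal control

**Mathematics Subject Classification** 90C20 · 90C31 · 49K40 · 65F05

## 1 Introduction

Direct methods for optimal control lead to quadratic programs (QPs) whose $m$ nodes are coupled only by $d$ matching conditions between neighbors. Kirches et al. [8] factorize the KKT matrix of such a QP and update the factors after active set changes. A new active constraint creates a dyadic downdate, which is handed from node to node until the horizon ends.

This construction does not require the process to remain controllable by the free controls. Indeed, it is intended for problems in which many controls are at their bounds. It is natural to ask how much of a local change then arrives at the other nodes.

For a single perturbation of the gradient the answer is classical, since the solution is a nonexpansive function of the gradient in the Hessian norms. A feasibility test or an error bound, however, looks at every node separately, and each node has its own worst perturbation. Combining these worst cases could cost a factor $\sqrt m$. We investigate how much of this factor can occur.

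### 1.1 Relation to earlier work

Later work on updates, such as [10], addresses their cost. The size of the propagated changes is the subject of the theory of exponential decay of sensitivity [7,9,13,14], which is related to the decay of inverses of band matrices [3] and covers active set changes in [12]. This theory gives bounds independent of $m$, but it assumes uniform controllability, stabilizability, or a uniform constraint qualification. Such uniformity can be lost when controls saturate on a long arc. For $x_{i+1}=x_i$ with a free initial value and unit Hessians, all sensitivities equal $1/m$. They do not decay, although they remain summable.

We borrow several ideas. The low rank of off-diagonal blocks of inverses of band matrices is classical [15]. For time-invariant systems, Boyd and Doyle [2] and Glover et al. [6] bound the $\ell_1$ norm of the impulse response by twice the sum of the Hankel singular values. Lemma 3.1 is a counterpart without time invariance, and Sect. 5.1 adapts the all-pass example of [2]. Shadrin [11] proves a maximum norm bound for one special family of projectors, those onto splines with arbitrary knots. We also use chaining [4] and packings of spherical caps, cf. [5].

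### 1.2 New contributions

We assume positive definite node Hessians and use the norms they induce. No bound on the dynamics or on the conditioning of the constraints is needed.

For a fixed active set we replace $\sqrt m$ by $2d+1$, which is optimal up to an additive $\frac12$ (Theorems 3.2 and 5.1). This yields a local convergence criterion for sequential quadratic programming (SQP) with arbitrarily delayed node evaluations, with a threshold independent of $m$.

Across active set changes, no bound independent of $m$ exists for any $d\ge2$. Still, the number of nodes that can move by a given amount is bounded independently of $m$ (Theorem 4.2). If the growth exponent of the worst-case factor is written as $\frac12-\frac1p$, then
$$\max\{d+1,\ 2d-8\}\le p\le 2d+2$$
by Theorems 4.2, 5.2 and 5.4. Thus $p=2d+O(1)$. We do not determine the additive constant.

### 1.3 Structure of the paper

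Section 2 defines the problem. Sections 3 and 4 prove the upper bounds without and with active set changes. Section 5 constructs the examples for the lower bounds, and Sect. 6 concludes.

## 2 A block structured quadratic program

### 2.1 Problem class

**Definition 2.1** (*Quadratic optimal control problem*)
$$
\min_w\ \sum_{i=1}^m\left(\tfrac12w_i^TH_iw_i+g_i^Tw_i\right)\quad\text{s.t.}\quad w_i\in\mathcal C_i\ \ (i\le m),\qquad G_iw_i+P_{i+1}w_{i+1}=h_i\ \ (i<m). \tag{1}
$$

Here $w_i=(x_i,q_i)$ holds $d$ states and any number of controls, and $h_i\in\mathbb R^d$. The polyhedron $\mathcal C_i$ collects simple bounds and point constraints. We assume that (1) is feasible and that all $H_i$ are positive definite. In [8], $P_i$ is also invertible with respect to the states. Our upper bounds do not need this, and all our examples satisfy it.

We pass to the variables $H_i^{1/2}w_i$, so that from now on $H_i=I$ unless stated otherwise. With $y=-g$, the solution $w(y)$ is then the Euclidean projection of $y$ onto the feasible set $\mathcal C$.

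We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_*$ for the sum of the singular values. For a block matrix $A$, let $|A|$ be the scalar matrix with entries $\|A_{ij}\|$.

### 2.2 Envelopes

**Definition 2.2** (*Envelope*) For a center $y^0$ and radii $\omega_i\ge0$, let
$$
\mathcal B=\{y:\ \|y_i-y_i^0\|\le\omega_i\ \text{ for all } i\},\qquad F_i=\max_{y\in\mathcal B}\|w_i(y)-w_i(y^0)\|.
$$
Let $K(d,m)$ be the supremum of $\|F\|/\|\omega\|$ over all problems (1) and all such boxes with $\omega\ne0$.

Projections are nonexpansive, so $F_i\le\|\omega\|$ and $K(d,m)\le\sqrt m$.

An active set determines the null space $\mathcal N$ of the active constraints and the matching conditions. Let $\Pi$ be the orthogonal projector onto $\mathcal N$. If this active set is optimal throughout $\mathcal B$, then $w(y)-w(y^0)=\Pi(y-y^0)$, and hence
$$F\le|\Pi|\,\omega\quad\text{componentwise}.\tag{2}$$

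### 2.3 Factorization and downdates

For a linearly independent active set, [8, Sect. 3] eliminates the node constraints. This leaves a matrix $\hat M$ of full row rank, whose block row $j$ has $d$ rows and is supported on the nodes $j$ and $j+1$. The Cholesky factor in $\hat M\hat M^T=V^TV$ has diagonal blocks $V_j$ and superdiagonal blocks $D_{j+1}$.

Adding an independent constraint on node $i$ subtracts the dyadic product of $\hat M_{\cdot i}\,o$ with itself, where $o$ is a unit vector [8, Sects. 4.3, 4.4]. We call
$$v=V^{-T}\hat M_{\cdot i}\,o\tag{3}$$
the *downdate vector*. The new matrix is $V^T(I-vv^T)V$, and block elimination shows that its $j$th pivot is
$$
V_j^T\Big(I-\frac{v_jv_j^T}{1-\sum_{k<j}\|v_k\|^2}\Big)V_j .
$$
Up to this normalization, $v_j$ is the part of the downdate that arrives at block $j$. From $\|v\|<1$ one obtains only $\sum_j\|v_j\|<\sqrt m$.

## 3 Bounds for a fixed active set

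### 3.1 A block triangular matrix

**Lemma 3.1** (Block norms and cuts) *Let $A$ be strictly block lower triangular with $m$ block rows and columns, and let $A^{(c)}=(A_{ij})_{i>c\ge j}$. Then*
$$\big\||A|\big\|\le2\max_c\|A^{(c)}\|_* .$$

*Proof* It suffices to bound $a^T|A|b$ for unit vectors $a,b$ with positive entries. Put $\alpha_i=\sum_{k\le i}a_k^2$ and $\beta_j=\sum_{k\le j}b_k^2$. For $i>j$ and $\theta\in\mathbb R$, let $\mu_{ij}(\theta)$ be the length of
$$\{\tau\in[\alpha_{i-1},\alpha_i]:\ \theta-\tau\in[\beta_{j-1},\beta_j]\},$$
and put $\mu_{ij}=0$ for $i\le j$. Then
$$
\int\mu_{ij}\,d\theta=a_i^2b_j^2,\qquad\sum_j\mu_{ij}\le a_i^2,\qquad\sum_i\mu_{ij}\le b_j^2. \tag{4}
$$
If $\mu_{ij}(\theta)>0$, then $\alpha_{i-1}+\beta_{j-1}<\theta<\alpha_i+\beta_j$. Hence the intervals
$$\Theta_c=[\alpha_c+\beta_{c-1},\ \alpha_{c+1}+\beta_c],\qquad 1\le c<m,$$
cover all supports. Their total length is at most $2$. For $\theta\in\Theta_c$, the same inequalities exclude both $j<i\le c$ and $c<j<i$. So only blocks of $A^{(c)}$ have $\mu_{ij}(\theta)>0$.

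Take a singular value decomposition $A^{(c)}=\sum_k\sigma_ku_kz_k^T$. For $\theta\in\Theta_c$, the Cauchy–Schwarz inequality and (4) give
$$
\sum_{i,j}\frac{\mu_{ij}(\theta)}{a_ib_j}\|A_{ij}\|\le\sum_k\sigma_k\sum_{i,j}\mu_{ij}(\theta)\frac{\|u_{k,i}\|}{a_i}\frac{\|z_{k,j}\|}{b_j}\le\sum_k\sigma_k .
$$
The left side integrates to $a^T|A|b$. ∎

### 3.2 Sensitivities and downdates

**Theorem 3.2** (Fixed active set)

1. *Every active set satisfies $\||\Pi|\|\le2d+1$. If it is optimal throughout $\mathcal B$, then $\|F\|\le(2d+1)\|\omega\|$.*
2. *Fix a linearly independent active set. On each node $i$ of any set of nodes, choose one constraint that could be added to it, with downdate vector $v^{(i)}$. Then*
$$\frac1m\sum_i\Big(\sum_j\|v_j^{(i)}\|\Big)^2\le(2d+1)^2 .$$

*Proof* 1. Let $y$ be supported on the nodes $1,\dots,c$, and let $w=\Pi y$. Write $w_{>c}$ for $w$ with these nodes set to zero. If $G_cw_c=0$, then $w_{>c}\in\mathcal N$, and so
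$$0=\langle y-w,w_{>c}\rangle=-\|w_{>c}\|^2.$$
The condition $G_cw_c=0$ consists of $d$ linear equations in $y$. Therefore $\Pi^{(c)}$ has rank at most $d$. It is also a submatrix of $\Pi-\frac12I$, which has norm $\frac12$. Thus $\|\Pi^{(c)}\|_*\le d/2$.

By Lemma 3.1, each strict triangle of $|\Pi|$ has norm at most $d$. The diagonal has norm at most $1$. The second assertion follows from (2).

2. The matrix $Q=V^{-T}\hat M$ has orthonormal rows, and
$$V_j^TQ_{ji}+D_j^TQ_{j-1,i}=\hat M_{ji},$$
where the second term is absent for $j=1$. Hence $Q_{ji}=0$ for $j<i-1$. For $i\le c<j$ the right side vanishes. Thus the row space of $(Q_{ji})_{j\ge c\ge i}$ is spanned by its first $d$ rows, and the sum of its singular values is at most $d$.

Shift the row index by one and apply Lemma 3.1. The part of $|Q|$ with $j\ge i$ then has norm at most $2d$. The remaining diagonal $j=i-1$ has norm at most $1$. By (3), $\|v_j^{(i)}\|\le|Q|_{ji}$. Applying $|Q|^T$ to the vector of ones proves the claim. ∎

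Individual row sums of $|\Pi|$ need not be bounded. For $d=1$, no controls, $x_2=x_1/\sqrt{m-1}$ and $x_{i+1}=x_i$ otherwise, the first row sum is $(1+\sqrt{m-1})/2$.

A maximum norm bound does hold after rescaling the nodes. The Perron–Frobenius theorem, applied to the irreducible components of the symmetric matrix $|\Pi|$, gives positive weights $\bar\omega_i$ with
$$|\Pi|\,\bar\omega\le(2d+1)\,\bar\omega .\tag{5}$$

### 3.3 Delayed node evaluations

Consider the separable nonlinear problem [8, Eq. (1)] with twice continuously differentiable data. Let $w^*$ be a KKT point with linearly independent active constraints and strict complementarity. Let $\mathcal L_i$ be the node blocks of the Hessian of the Lagrangian at this point.

We use full step SQP with fixed positive definite Hessian approximations $H_i$. In the QP defining $w^{k+1}$, the model of node $i$ is formed at an earlier value $w_i^{\tau_i(k)}$. We require only $0\le\tau_i(k)\le k$ and $\tau_i(k)\to\infty$.

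**Corollary 3.3** (Asynchronous SQP) *If*
$$\kappa:=\max_i\|I-H_i^{-1/2}\mathcal L_iH_i^{-1/2}\|<\frac1{2d+1},$$
*then $w^k\to w^*$ for all such delays and all $w^0$ in a neighborhood of $w^*$. The neighborhood may depend on the problem.*

*Proof* Scale to $H_i=I$. Let $\Phi(\bar w)$ solve the QP formed at $\bar w$. By the implicit function theorem, $\Phi$ is continuously differentiable near its fixed point $w^*$. Differentiating the KKT conditions gives
$$\Phi'(w^*)=\Pi\operatorname{diag}(I-\mathcal L_i).$$
By (5), this matrix has norm at most $\kappa(2d+1)<1$ with respect to $\max_i\|w_i\|/\bar\omega_i$. So $\Phi$ contracts a small ball of this norm around $w^*$ by a factor $\kappa'<1$.

We conclude as in [1]. The ball is a product over the nodes, so it contains all delayed arguments and all iterates. The upper limit $e$ of the errors satisfies $e\le\kappa'e$, and thus $e=0$. ∎

## 4 A bound across active set changes

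The worst perturbations for different nodes may now lead to different active sets, so no single matrix $\Pi$ is available. We show that an interval of nodes nevertheless sees the rest of the problem through $2d$ bounded coordinates. Put $R=\|\omega\|$.

### 4.1 Coordinates for an interval

**Lemma 4.1** (Interface coordinates) *Let $I=\{a+1,\dots,b\}$, and let $Y\subset\mathcal B$ be finite with $y^0\in Y$. There is a map $\varphi:Y\to\mathbb R^{2d}$ with $\varphi(y^0)=0$ and $\|\varphi(y)\|\le5dR$ such that*
$$\|w_I(y)-w_I(y')\|\le2\|\omega_I\|+\|\varphi(y)-\varphi(y')\|\qquad(y,y'\in Y).$$

*Proof* For each $y\in Y$ put $s_i=G_iw_i$. Choose multipliers $\lambda_i$ such that $y_i-w_i-G_i^T\lambda_i-P_i^T\lambda_{i-1}$ is normal to $\mathcal C_i$ at $w_i$. They exist because the constraints are polyhedral. Set $s_0=s_m=\lambda_0=\lambda_m=0$.

Let $\Delta$ denote differences between two points of $Y$, and put $\pi_i=\langle\Delta\lambda_i,\Delta s_i\rangle$. Monotonicity of normal cones and $P_i\Delta w_i=-\Delta s_{i-1}$ give
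$$
\pi_{i-1}-\pi_i\ \ge\ \|\Delta w_i\|^2-\langle\Delta y_i,\Delta w_i\rangle\ \ge\ -\omega_i^2 .\tag{6}
$$
Summing over $I$ and over its complement yields $|\pi_a-\pi_b|\le R^2$.

Let $\xi(y)\in\mathbb R^{4d}$ be $(s_a,\lambda_a,s_b,\lambda_b)$ minus its value at $y^0$. Then $\pi_a-\pi_b$ is a quadratic form in $\Delta\xi$ with $2d$ positive eigenvalues. By polarization, its bilinear form is at most $\frac32R^2$ in modulus on pairs of points $\xi(y)$.

Among these points choose a basis of their span that has maximal volume. By Cramer's rule, the coordinate vector $u(y)$ of $\xi(y)$ has entries in $[-1,1]$, so $\|u(y)\|^2\le4d$. In this basis the form has a matrix of norm at most $6dR^2$, with at most $2d$ positive eigenvalues. Write its positive part as $A^TA$, where $A$ has $2d$ rows, and put $\varphi=Au$.

Then $\|\varphi\|^2\le24d^2R^2$ and $\pi_a-\pi_b\le\|\Delta\varphi\|^2$. Summing (6) over $I$ gives
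$$\|\Delta w_I\|^2-2\|\omega_I\|\,\|\Delta w_I\|\le\|\Delta\varphi\|^2,$$
which implies the claim. ∎

### 4.2 Counting displaced nodes

**Theorem 4.2** (Arbitrary active set changes) *There is an absolute constant $C$ such that, for $d\ge2$, every problem (1), every box and every $t>0$,*
$$\#\{i:F_i\ge t\}\le(CdR/t)^{2d+2}.$$
*Consequently $K(d,m)\le2Cd\,m^{1/2-1/(2d+2)}$.*

*Proof* We may assume $t\le R$. Scan the nodes while adding up $\omega_i^2$. Whenever the sum exceeds $t^2/64$, mark the current node and restart the sum. At most $64R^2/t^2$ nodes are marked. The others form at most $65R^2/t^2$ intervals $I$ with $\|\omega_I\|\le t/8$.

Fix such an interval. Let $Y$ consist of $y^0$ and one maximizer for each $F_i$ with $i\in I$, and apply Lemma 4.1. Put $t_k=2^kt/4$. Let $Y_k\subset Y$ be a maximal set containing $y^0$ whose images under $\varphi$ are more than $t_k$ apart. If $t_k\ge5dR$, then $Y_k=\{y^0\}$, and we stop. Otherwise a volume comparison gives
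$$\#Y_k\le(15dR/t_k)^{2d}.$$

Assign to each point of $Y_k$ a parent in $Y_{k+1}$ at $\varphi$-distance at most $t_{k+1}$. Call the corresponding difference of $w_I$ a link of level $k$. Its norm is at most $t/4+t_{k+1}\le3t_k$.

For each $y\in Y$, some point of $Y_0$ has a value of $w_I$ within $t/2$ of $w_I(y)$. Its successive parents lead to $y^0$. The numbers $c_k=1/((k+1)(k+2))$ sum to one. So if $F_i\ge t$, the $i$th block of some link of some level $k$ has norm at least $c_kt/2$.

One link has at most $\frac94\,4^kc_k^{-2}$ such blocks. The number of $i\in I$ with $F_i\ge t$ is therefore at most
$$\frac94\Big(\frac{60dR}{t}\Big)^{2d}\sum_{k\ge0}4^{k(1-d)}c_k^{-2}.$$
The series is bounded uniformly for $d\ge2$. Adding over the intervals and the marked nodes proves the first claim.

It follows that the $k$th largest $F_i$ is at most $CdR\,k^{-1/(2d+2)}$. Summing the squares proves the second claim. ∎

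## 5 Exemplary problems

All examples in this section have one control per node.

### 5.1 The constant for a fixed active set

**Theorem 5.1** (Sharpness) *For every $d\ge1$ and $\delta>0$ there is a problem without inequality constraints such that $\||\Pi|\|>2d+1-\delta$, and such that $\|F\|>(2d+\frac12-\delta)\|\omega\|$ for unit radii.*

*Proof* Put $r_k=1-\varepsilon^k$ and
$$f(z)=\prod_{k=1}^d\frac{r_k-z}{1-r_kz}=\sum_{\tau\ge0}f_\tau z^\tau .$$
As $\varepsilon\to0$, we have $f_0\to1$ and $f(1-\varepsilon^{k+1/2})\to(-1)^k$ for $1\le k\le d$. Hence
$$\sum_{\tau\ge1}|f_\tau|\ge\int_0^1|f'(z)|\,dz\ge2d-o(1).\tag{7}$$

The $k$th factor is the transfer function of a plane rotation with cosine $r_k$, acting on one state and the input. The cascade of these rotations is an orthogonal map $(x_\tau,u_\tau)\mapsto(x_{\tau+1},u'_\tau)$, with $x_\tau\in\mathbb R^d$ and $u'_\tau=c^Tx_\tau+f_0u_\tau$ for some vector $c$. Over $T$ steps, the map $U:(x_1,u)\mapsto(u',x_{T+1})$ is orthogonal. The projector onto its graph is
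$$\frac12\begin{bmatrix}I&U^T\\U&I\end{bmatrix}.\tag{8}$$

Rotate each pair $(u_\tau,u'_\tau)$ into
$$q_\tau=\frac{u_\tau+f_0u'_\tau}{\sqrt{1+f_0^2}},\qquad\chi_\tau=\frac{u'_\tau-f_0u_\tau}{\sqrt{1+f_0^2}} .$$
Then $\chi_\tau$ depends only on $x_\tau$, and $x_{\tau+1}$ is linear in $(x_\tau,q_\tau)$.

For each $\tau$ we use two nodes with state $x_\tau$. The first has cost $\chi_\tau^2$. The second has control $q_\tau$ and cost $q_\tau^2$. Two end nodes have costs $\|x_1\|^2$ and $\|x_{T+1}\|^2$. Every node still lacking a control receives one that enters only through its square in the cost. Finally, we add $\eta\|x\|^2$ on every node, which makes the Hessians positive definite.

Embed each node isometrically by listing the quantities whose squares form its cost. As $\eta\to0$, $\Pi$ converges to the direct sum of the rotated matrix (8), the identity on the added controls, and zero. Both $|\Pi|$ and $F$ are continuous in $\Pi$, so we may compute in this limit.

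For $\tau\ne\sigma$, each of the four entries coupling $(q_\tau,\chi_\tau)$ with $(q_\sigma,\chi_\sigma)$ has modulus at least
$$\frac{f_0^2}{2(1+f_0^2)}\,\big|f_{|\tau-\sigma|}\big|.$$
Let $T\to\infty$ and then $\varepsilon\to0$. By (7), these entries contribute at least $2d-o(1)$ to the mean absolute row sum.

The diagonal entry of $q_\tau$ is $\frac12+f_0^2/(1+f_0^2)$, which tends to $1$. On the other nodes, the diagonal block has norm $1$ because of the added control. So the mean row sum of $|\Pi|$, a lower bound for its norm, is at least $2d+1-o(1)$.

For unit radii, $F_i$ is at least the absolute sum of the entries just considered in the row of $q_\tau$ or $\chi_\tau$. Its mean is thus at least $2d+\frac12-o(1)$. ∎

### 5.2 Growth for two or more states

The remaining examples rest on the optimality condition for projections:
$$\text{if } w \text{ maximizes a linear function } \ell \text{ over } \mathcal C,\ \text{ then } w \text{ is the solution for } y=w+\nabla\ell. \tag{9}$$

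We describe these examples by states $s_i\in\mathbb R^d$. The QP has $H_i=I$ and uses $x_i=s_i$ on the two end nodes and $x_i=s_i/\sqrt m$ on the others. Bounded inner states then contribute only $O(1)$ to $\|\omega\|^2$. Unless stated otherwise, a node copies its state, $s_{i+1}=s_i$. Such nodes can be inserted to reach exactly $m$ nodes.

**Theorem 5.2** (Selection by states) *For fixed $d\ge2$, $K(d,m)=\Omega(m^{1/2-1/(d+1)})$.*

*Proof* Let $\nu$ be a positive integer, $\theta=1/(3\nu)$, and $e$ a unit vector. A maximal $\sqrt2\theta$-separated subset of the ball of radius $\frac12$ in $e^\perp$ has at least $\nu^{d-1}$ points. Lifting that many of them to the unit sphere gives vectors $a_k$ with
$$a_k^Te\ge\tfrac12,\qquad a_k^Ta_l\le1-\theta^2\quad(k\ne l).$$

Between the end nodes we place $\nu^2$ segments. Each starts with a shift node, $s_{i+1}=s_i+\theta q_ie$. It continues with one node for each $k$, carrying the constraint $a_k^Ts_i-\theta q_i\le1$.

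For segment $j$ and index $k$, define a trajectory as follows. Start at $(1+\theta^2)a_k-2\theta^2e$. Use the shift control $2\theta$ in segment $j$, and $-2\theta$ in segment $j+1$ if it exists. Put $q=\theta$ on node $(j,k)$, and set all other controls to zero.

This trajectory is feasible, and constraint $(j,k)$ is active. On $\mathcal C$, the left side of that constraint equals
$$\ell=a_k^Ts_1+\theta\,a_k^Te\sum_{j'\le j}q_{j'}^{\rm shift}-\theta q_{(j,k)} .$$
Apply (9). The control components of $y$ have modulus at most $3\theta$ on the $\nu^2$ shift nodes and vanish elsewhere. Hence all these $y$ lie in one box with center $0$ and $\|\omega\|=O(1)$.

Since $w(0)=0$, we have $F_i\ge\theta$ on $\nu^{d+1}$ nodes. Taking the largest $\nu$ with $\nu^{d+1}+\nu^2+2\le m$ proves the claim. ∎

### 5.3 Nodes acting as gates

To approach $2d$, we use the multipliers as well as the states to select a node. Consider $N\ge2$ pairs $(s^k,\lambda^k)\in\mathbb R^d\times\mathbb R^d$, a unit vector $e$, and a number $t>0$. We transform the pairs by three kinds of steps.

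- A *primal gate* $(a,\beta)$ subtracts $a$ from $\lambda^k$ for every $k$ with $a^Ts^k>\beta$.
- A *dual gate* $(a,\beta)$ subtracts $a$ from $s^k$ for every $k$ with $a^T\lambda^k>\beta$.
- A *probe* for $k$ subtracts $e$ from $\lambda^k$. It is allowed only if $e^Ts^k\ge e^Ts^l+t^2$ for all $l\ne k$.

We say that a gate *fires* for the indices that pass its test.

**Lemma 5.3** (Realization) *Suppose that a sequence of at most $m-2$ steps contains exactly one probe for each $k$, and that all $a,\beta,s^k,\lambda^k$ stay bounded in norm by $C_0$. Then some problem (1) has a box with $F_i\ge t/2$ on $N$ nodes and with $\|\omega\|$ bounded in terms of $C_0$.*

*Proof* Represent each step by an inner node with state $s$ and next state $s^+$. On gate nodes the QP control is $q=u/\sqrt m$.

| Step | Dynamics | Constraints | Linear cost |
|---|---|---|---|
| Primal gate | $s^+=s$ | $u\ge0,\ \ u\ge a^Ts-\beta$ | $u$ |
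| Dual gate | $s^+=s-au$ | $0\le u\le1$ | $\beta u$ |
| Probe for $k$ | $s^+=s$ | $e^Ts-tq\le e^Ts^k-t^2$ | $0$ |

Trajectory $w^k$ follows the successive values of $s^k$. At a primal gate it has $u=\max\{0,a^Ts^k-\beta\}$. At a dual gate it has $u=1$ if the gate fires and $u=0$ otherwise. It has $q=t$ at its own probe, and all remaining controls are zero. This trajectory is feasible.

On each inner node, let $\lambda$ and $\lambda^+$ be the values of $\lambda^k$ before and after the step. Form
$$\lambda^Ts-(\lambda^+)^Ts^+-\text{linear cost},$$
and subtract $tq$ if the node is the probe for $k$. The result is $a^Ts-u$ or $-u$ at a primal gate, $(a^T\lambda-\beta)u$ at a dual gate, $e^Ts-tq$ at the own probe, and zero elsewhere. In every case $w^k$ maximizes it subject to the node's constraints.

The sum telescopes. Hence $w^k$ maximizes
$$\ell^k=(\lambda^k_{\rm initial})^Ts_1-(\lambda^k_{\rm final})^Ts_m-\sum\text{linear costs}-t\,q_{{\rm probe}(k)}$$
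over $\mathcal C$. Put $y^k=w^k+\nabla\ell^k$, and let $y^0$ be the gradient of minus the sum of the linear costs.

The control components of $y^k-y^0$ vanish on all probes. Its blocks are therefore $O(1)$ on the end nodes and $O(m^{-1/2})$ elsewhere, uniformly in $k$. So one box with bounded $\|\omega\|$ contains all $y^k$. By (9), the control of each probe takes both values $0$ and $t$ on this box. ∎

### 5.4 The exponent for many states

**Theorem 5.4** (Selection by states and multipliers) *For fixed $d\ge5$ and $0<p<2d-8$, $K(d,m)=\Omega(m^{1/2-1/p})$.*

The indices will be strings of digits, stored alternately in $s$ and $\lambda$. Gates traverse the tree of prefixes and raise a flag on the current prefix. Reading one vector displaces the other, so we group the digits into epochs and weaken the gates from one epoch to the next.

*Proof* **Scales.** Put $D=d-4$ and fix an even $L\ge2$. Constants in $O(\cdot)$ depend only on $d$ and $L$. We first choose a large constant $C_1$ and then let the integer $\nu$ be large. Set
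$$\gamma=(C_1\nu)^{-1/2},\qquad\Gamma=\gamma^{L+7}.$$
Level $j\in\{1,\dots,L^2\}$ belongs to epoch $b(j)=\lceil j/L\rceil-1$. Define
$$\rho_j=\gamma^{\,j+7b(j)},\qquad\eta_j=\Gamma^2\gamma^4\rho_j^2 .$$
Then
$$\gamma^{-7}\Gamma^{b(j)+1}\le\rho_j\le\Gamma^{b(j)}.\tag{10}$$

An index is a string $k=(k_1,\dots,k_{L^2})$ with $k_j\in\{1/\nu,2/\nu,\dots,1\}^D$, except that $k_j=0$ whenever $L$ divides $j$. There are $N=\nu^{DL(L-1)}$ indices.

**Initial values.** We name the coordinates
$$s=(\text{position},\ \text{flag},\ \text{load}),\qquad\lambda=(\text{position},\ \text{load},\ \text{flag}),$$
with positions in $\mathbb R^{D+2}$. Flags and loads start at zero. Odd levels belong to $s$ and even levels to $\lambda$.

For either vector, let $\zeta_b(k)$ be the sum of $\rho_jk_j$ over its levels in the epochs $b$ and $b+1$. Its initial position is $(z,h_{\rm even},h_{\rm odd})$. Here $z$ is the sum of $\rho_jk_j$ over all its levels, and
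$$h_{\rm even}=\sum_{b\ \rm even}\Gamma^{-b}\|\zeta_b(k)\|^2,\qquad h_{\rm odd}=\sum_{b\ \rm odd}\Gamma^{-b}\|\zeta_b(k)\|^2 .$$
Note that $\|\zeta_b\|=O(\Gamma^b)$. Hence, if two indices first differ at level $i$, their initial positions differ by $O(\rho_i)$.

**Gates.** Traverse the nonempty prefixes in depth-first order. Apply an opening gate on entering a prefix and a closing gate on leaving it.

Consider a prefix of length $j$, and let $b=b(j)$. Let $c$ be the sum of $\rho_{j'}k_{j'}$ over the levels $j'\le j$ in epoch $b$ that have the parity of $j$. Both gates test the vector to which level $j$ belongs, using the linear function
$$f=\Gamma^2\big(2c^Tz-\Gamma^bh\big)+\text{flag}\mp\eta_j\,\text{load}.\tag{11}$$
Here $h$ is $h_{\rm even}$ or $h_{\rm odd}$ according to the parity of $b$. The minus sign is used for opening.

Firing changes the other vector. Its load decreases by one and its position moves by $O(\Gamma^{b+2})$. Its flag rises by $\eta_j$ on opening and falls by $\eta_j$ on closing.

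Between the two gates of a full string $k$ we place the probe for $k$, with $e$ the flag direction of $s$. This probe changes only the load of $\lambda^k$.

**Separation.** We claim that the thresholds $\beta$ can be chosen so that each gate fires exactly for the indices with its prefix. Assume this for all earlier gates. Each index has then fired at most twice per level, so all coordinates are $O(1)$.

Let $k$ have the current prefix, of length $j$, and let $l$ not have it. It suffices to show $f(k)>f(l)$. Let $i\le j$ be the first level at which they differ.

The indices $k$ and $l$ have fired the same gates at levels below $i$. So the accumulated displacements of their positions differ by $O(\Gamma^{b(i)+2})$. The load term in (11) is $O(\eta_j)$. Closed prefixes leave no flag behind, so the tested flag of $k$ exceeds that of $l$ by exactly
$$S=\sum_{i\le j'<j,\ \ j-j'\ \rm odd}\eta_{j'} .$$

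*Case 1: $b(i)=b$.* All digits before epoch $b$ agree, so $\zeta_{b'}(k)=\zeta_{b'}(l)$ for $b'\le b-2$. The current positions therefore satisfy
$$
\begin{aligned}
z(k)-z(l)&=\zeta_b(k)-\zeta_b(l)+O(\Gamma^{b+2}),\\
h(k)-h(l)&=\Gamma^{-b}\big(\|\zeta_b(k)\|^2-\|\zeta_b(l)\|^2\big)+O(\Gamma^{b+2}).
\end{aligned}
$$
Since $\|c\|=O(\Gamma^b)$, their contribution to $f(k)-f(l)$ is
$$\Gamma^2\big(\|\zeta_b(l)-c\|^2-\|\zeta_b(k)-c\|^2\big)+O(\Gamma^{2b+4}).$$
We have $\|\zeta_b(k)-c\|=O(\gamma^2\rho_j)$, and $\Gamma^{2b+4}\le\eta_j$ by (10). Thus
$$f(k)-f(l)\ge\Gamma^2\|\zeta_b(l)-c\|^2+S-O(\eta_j).\tag{12}$$
If $i<j$, then $S\ge\eta_{j-1}\ge\gamma^{-2}\eta_j$, and (12) is positive for small $\gamma$. If $i=j$, then $\|l_j-k_j\|\ge1/\nu=C_1\gamma^2$, and so
$$\|\zeta_b(l)-c\|\ge(C_1-O(1))\,\gamma^2\rho_j .$$
The first term of (12) is then at least $(C_1-O(1))^2\eta_j$. This makes (12) positive for large $C_1$.

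*Case 2: $b(i)<b$.* No two indices differ at the last level of an epoch. Hence $i+1$ lies in the epoch of $i$, and $i+1<j$. One of these two levels occurs in $S$, so
$$S\ge\eta_{i+1}=\Gamma^2\gamma^6\rho_i^2 .$$
The current positions differ by $O(\rho_i)$ and contribute $O(\Gamma^{b+2}\rho_i)$. By (10), $\Gamma^b\le\gamma^7\rho_i$, so this contribution is $O(\gamma S)$. The load term is $O(\eta_j)=O(\gamma^2S)$. Hence $f(k)>f(l)$ for small $\gamma$.

This proves the claim, with thresholds of size $O(1)$.

**Conclusion.** Level $L^2$ is even, so its gates change $s$. After the full string $k$ has been opened, the flag of $s^k$ exceeds that of every other $s^l$ by at least $\eta_{L^2}$. Its probe is thus allowed with
$$t=\sqrt{\eta_{L^2}}\ge\Gamma^{L+1}=(C_1\nu)^{-(L+7)(L+1)/2}.$$
Equivalently, $t=\Omega(N^{-1/p_L})$, where
$$p_L=\frac{2DL(L-1)}{(L+7)(L+1)} .$$

There are at most $(2L^2+1)N$ steps. Choose the largest $\nu$ for which this number is at most $m-2$, so that $N=\Omega(m)$. Lemma 5.3 gives
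$$K(d,m)=\Omega(t\sqrt N)=\Omega(m^{1/2-1/p_L}).$$
Since $p_L\to2D=2d-8$ as $L\to\infty$, we may choose $L$ with $p_L\ge p$. ∎

## 6 Summary and outlook

For positive definite node Hessians and a fixed active set, the block structure alone limits the amplification of nodewise gradient perturbations to $2d+1$. The same constant bounds the summed block norms of the downdate vectors of [8] in quadratic mean. For $d\ge2$, active set changes make the worst-case amplification grow with exponent $\frac12-1/(2d+O(1))$ in $m$. A bound that holds for every single active set therefore does not extend to a box that contains several of them.

The sensitivity bounds concern primal variables and gradient perturbations, and they do not control the multipliers. The examples with growing amplification are time-varying and were designed for this purpose. The exact exponent remains open, as do the behavior of time-invariant problems and the boundedness of $K(1,m)$.
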